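\documentclass{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\defeq}{\triangleq}
\newcommand{\sgn}{\operatorname{sgn}}

\title[A Dimension--Growth Law for Adaptive Stabilization]{A Dimension--Growth Law for Adaptive Stabilization of Tame Fully Actuated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How fast may a discrete-time plant grow if feedback is to stabilize it without
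knowing its parameters? For the scalar drift $a\sgn(y)|y|^b$, the critical
exponent is $4$ when $a$ is unknown, and Liu recently showed that it is
$3\sqrt3/2$ when $b$ is unknown as well. We show that these are the first two
cases of one law. Consider a plant of any state dimension and order, with an
invertible state-independent input matrix. Suppose that the model is tame, that
is, definable in an o-minimal structure. This covers all formulas built from
arithmetic, real powers, exponentials, logarithms, and case distinctions. If
there are $d$ unknown parameters and the growth exponent is below
$\beta_d=(d+1)^{1+1/d}/d$, then one feedback law keeps the state bounded for
all parameters, initial states, and bounded disturbances. The parameters may
enter nonlinearly, and no continuity, identifiability, or compactness is
assumed. More generally, it suffices that for each $d$ the parameters with
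exponent at least $\beta_d$ form a set of dimension less than $d$. Under
Gaussian noise of known variance, the same condition gives polylogarithmic
tracking regret almost surely. The constants are sharp: for every $d\ge1$, some
tame $d$-parameter family with exponent $\beta_d$ is not stabilizable under
either noise model.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

In discrete time, a superlinear plant can outrun every attempt to learn it. Guo
\cite{Guo1997} found that the drift $ay^b$, with $a$ unknown, can be stabilized
under Gaussian noise exactly when $b<4$. Li and Xie \cite{LiXie2006} obtained
the same value for bounded disturbances. Liu \cite{Liu2026a} recently let the
exponent be unknown too and found three new phenomena. The critical exponent
drops to $3\sqrt3/2$. A compact parameter set may reach this value and remain
stabilizable. Finally, the value $4$ returns if the exponent has only finitely
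many candidates.

The proofs in \cite{Liu2026a} rest on a special property of the model: the
logarithm of $|a||y|^b$ is affine in $(\log|a|,b)$. The results, however,
suggest a cause that has nothing to do with this property. A rectangle of
parameters has dimension two, whereas its upper edge and a finite union of
segments have dimension one. Is there a growth rate, determined by dimension
alone, that feedback can handle however the parameters enter the model? This
paper shows that there is one for tame models, and determines it.

We consider
\begin{equation}\label{eq:system}
 y_{t+1}=f(\theta,X_t)+B(\theta)u_t+w_{t+1},
 \qquad X_t\defeq(y_t,\ldots,y_{t-p+1}),
\end{equation}
where the state $y_t$, input $u_t$, and disturbance $w_t$ lie in $\R^m$, the
matrix $B(\theta)$ is invertible, and $\theta$ is an unknown element of a known
set $\Theta\subset\R^n$. We assume that $\Theta$, $f$, and $B$ are definable in
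an o-minimal structure. This excludes infinite oscillation but allows unknown
exponents, unknown switching surfaces, and unknown control directions. The
answer is given by the numbers
\begin{equation}\label{eq:beta}
 \beta_d\defeq\min_{z>1}\frac{z}{1-z^{-d}}=\frac{(d+1)^{1+1/d}}{d},
 \qquad d\ge1,
\end{equation}
which decrease to $1$. The first four are $4$, $3\sqrt3/2$, $2.116\ldots$, and
$1.869\ldots$.

For scalar plants that are linear in their parameters, the limits of feedback
are well understood. A sum of $d$ known powers with unknown coefficients is
governed by a polynomial criterion
\cite{XieGuo1999,LiXieGuo2006,LiLam2013}. Its sufficiency extends to regressors
that are only dominated by powers \cite{LiuLi2020}, and criteria for an unknown
input gain are given in \cite{LiGuo2010,Liu2026b}. When all $d$ exponents tend
to $b$, the polynomial of Xie and Guo \cite{XieGuo1999} tends to
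$z^{d+1}-b(z^d-1)$. Thus $\beta_d$ is implicit in that work, which already
provides unstabilizable families above $\beta_d$. What has been missing is a
positive result showing that nonlinear dependence on the parameters costs
nothing more.

The available positive results for nonlinear parameterizations are much
narrower. Li and Guo \cite{LiGuo2011} require sensitivities with strictly
ordered power growth, and their necessary and sufficient conditions differ when
there are several parameters. Other work treats one parameter
\cite{LiChen2016}, or sensitivities of at most linear growth
\cite{LiChen2014}. The recent general theory of H.~Li \cite{HLi2026} allows
arbitrary order and does not need tameness, but it assumes compactness,
continuity in the parameter, and linear growth of the difference between any
two models. To our knowledge, no earlier result gives the sharp superlinear
growth rate for a general class with several nonlinear parameters.

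The obstacle is that the set of parameters consistent with the data can be
curved or disconnected, so an information matrix need not control the
prediction error. Moreover, the uncertainty can drive the state to the places
where the model jumps or folds. We remove this freedom by aiming at a nonzero
target slightly larger than the prediction error. The state then lands close to
a direction chosen by the controller. For generic directions and parameters,
the quasi-convex decomposition of Kurdyka and Parusi\'nski \cite{KP2006} turns
inequalities between derivatives into inequalities between finite differences,
uniformly as the state grows. Nongeneric parameters lie in sets of smaller
dimension, where the same argument applies with a larger allowed exponent.

Several other ingredients come from earlier work. Comparing determinants along
record times goes back to \cite{Guo1997,LiLam2013,LiuLi2020}. For scalar sums
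of known powers, Liu \cite{Liu2026b} uses finitely many pulses whose amplitudes
are powers of a common scale, and our targets have the same form. Switching
through a list of candidate controllers is classical
\cite{Martensson1985,FuBarmish1986}.

We prove the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item A tame family \eqref{eq:system} with finite growth exponents is
stabilizable under bounded disturbances if, for every $d\ge1$, the parameters
with exponent at least $\beta_d$ form a set of dimension less than $d$. None of
these inequalities can be relaxed.

\item Under Gaussian noise of known variance, the same condition yields almost
sure polylogarithmic tracking regret for every parameter. The constants
$\beta_d$ are again sharp.

\item If the model is also continuous and the disturbance bound is known, the
optimal asymptotic tracking error is attainable. If in addition $\Theta$ is
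compact, a uniform state bound is attainable. This recovers the endpoint and
finite-set stabilization theorems of \cite{Liu2026a} by counting dimensions.
\end{enumerate}

Section~\ref{sec:formulation} contains the definitions and
Section~\ref{sec:results} the results. Stabilization is proved in
Section~\ref{sec:positive} and impossibility in Section~\ref{sec:negative}.
After the conclusion in Section~\ref{sec:conclusion}, the appendices treat
Gaussian noise and the extensions.

\section{Problem formulation}\label{sec:formulation}

We use the Euclidean norm $|\cdot|$ on $\R^m$ and the associated operator norm
$\|\cdot\|$, and put $|X_t|=\max_{0\le i<p}|y_{t-i}|$. A \emph{family} consists
of a nonempty set $\Theta\subset\R^n$ and maps
$f:\Theta\times\R^{mp}\to\R^m$ and $B:\Theta\to GL_m(\R)$.

\begin{definition}\label{def:stabilizable}
A feedback law specifies each input as a function
$u_t=\mu_t(X_0,y_1,\ldots,y_t)$ of the observed states. A family is
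\emph{robustly stabilizable} if one feedback law gives
$\sup_t(|y_t|+|u_t|)<\infty$ for every $\theta\in\Theta$, every $X_0$, and
every bounded sequence $(w_t)$.
\end{definition}

The controller in this definition is not told a bound on the disturbance. Our
impossibility result holds even if it is told one.

An \emph{o-minimal structure} assigns to each $k$ a Boolean algebra of subsets
of $\R^k$, called \emph{definable}. The definable sets include the
semialgebraic sets and are closed under products and coordinate projections,
and each definable subset of $\R$ is a finite union of points and intervals. A
map is definable if its graph is. Any set described by a first-order formula in
definable sets is definable \cite{vdD1998}.

\begin{definition}\label{def:tame}
A family is \emph{tame} if $\Theta$, $f$, and $B$ are definable in a common
o-minimal structure.
\end{definition}

By \cite{Wilkie1996,vdDMiller1994}, a family is tame if it can be written in
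finitely many steps using arithmetic, real powers, $\exp$, $\log$, analytic
functions restricted to compact boxes, and case distinctions given by
inequalities. The exponential function can be added to any o-minimal structure
\cite{Speissegger1999}, and we always assume it is present.

The \emph{growth exponent} of the plant with parameter $\theta$ is
\[
 b(\theta)\defeq\inf\Bigl\{b\ge0:
 \sup_X\frac{|f(\theta,X)|}{(1+|X|)^b}<\infty\Bigr\}\in[0,\infty].
\]
Each set $\{\theta:b(\theta)\ge\beta\}$ is definable. It is therefore a finite
union of $C^1$ manifolds and has an integer dimension. We put
$\dim\varnothing=-1$ and $\beta_0=\infty$.

\begin{definition}\label{def:DG}
A tame family satisfies the \emph{dimension--growth condition} if
\begin{equation}\label{eq:DG}
 \dim\{\theta\in\Theta:b(\theta)\ge\beta_d\}<d
 \qquad\text{for every integer }d\ge0.
\end{equation}
\end{definition}

In particular, \eqref{eq:DG} holds if $\dim\Theta\le d$ and
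$b(\theta)<\beta_d$ for all $\theta$. The cases $d=0$ and $d=1$ of
\eqref{eq:DG} say that all exponents are finite and that only finitely many
parameters have exponent at least $4$. Under \eqref{eq:DG} we can therefore fix
an integer $\overline b>\sup_\theta b(\theta)$.

\section{Main results}\label{sec:results}

\subsection{The dimension--growth law}

For $d\ge1$ and $b>0$, the following scalar family will show sharpness:
\begin{equation}\label{eq:extremal}
 y_{t+1}=|y_t|^b\sum_{i=1}^d
 \frac{\theta_i}{(\log\max\{e,|y_t|\})^{i-1}}+u_t+w_{t+1},
 \qquad\theta\in[-1,1]^d.
\end{equation}
It is tame and continuous, and $b(\theta)=b$ for $\theta\ne0$.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Stabilization.} For all $m$ and $p$, every tame family satisfying
\eqref{eq:DG} is robustly stabilizable.

\item \emph{Impossibility.} Let $d\ge1$, $b\ge\beta_d$, and $W>0$. For every
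feedback law and every sufficiently large $y_0$, there are $\theta\in[-1,1]^d$
and disturbances $|w_t|\le W$ for which \eqref{eq:extremal} satisfies
\begin{equation}\label{eq:escape}
 \log|y_t|\ge(d+1)^{t/d}\log y_0,\qquad t\ge0.
\end{equation}
\end{enumerate}
\end{theorem}

The family \eqref{eq:extremal} can be placed in the first coordinate of a
system with any $m$ and $p$. This gives the following exact statement.

\begin{corollary}\label{cor:threshold}
Fix $m,p,d\ge1$ and $b>0$. All tame families \eqref{eq:system} with
$\dim\Theta\le d$ and $\sup_\theta b(\theta)\le b$ are robustly stabilizable if
and only if
\[
 b<\frac{(d+1)^{1+1/d}}{d}.
\]
\end{corollary}

Condition \eqref{eq:DG} is sharp for the class of tame families, but it is not
necessary for an individual family. For example, a known drift can be canceled
whatever its growth if $B$ is known.

\begin{example}\label{ex:power}
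Let $f=a\sgn(y_t)|y_t|^b$ and $B=1$. On $\R\times(0,3\sqrt3/2]$, the parameters
with exponent at least $\beta_2$ lie on a line, so \eqref{eq:DG} holds. It also
holds on $\R\times\mathcal B$ for finite $\mathcal B\subset(0,4)$, and on any
definable curve in $\R\times(0,4)$. For a model of higher order, take
\[
 y_{t+1}=a\sgn(y_t)|y_t|^{b_1}|y_{t-1}|^{b_2}+gu_t+w_{t+1},
\]
with $a\in\R$, $g\ne0$, and $b_1,b_2>0$ all unknown. The set of all such
parameters with $b_1+b_2\le\beta_4=5^{5/4}/4$ satisfies \eqref{eq:DG} and is
robustly stabilizable.
\end{example}

\begin{remark}\label{rem:tame}
Bounded terms such as $\theta\sin y_t$ need not be tame, since they can be
counted as disturbance. Tameness cannot, however, be replaced by analyticity.
The family $f=3y\sin(\theta e^{y^2})$, $B=1$, $\theta\in[0,1]$, has one
parameter and linear growth but is not stabilizable. This is verified at the
end of Section~\ref{sec:negative}.
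\end{remark}

\subsection{Gaussian noise}

\begin{theorem}\label{thm:gaussian}
Let the $w_t$ be independent with law $N(0,\sigma^2I)$, where $\sigma>0$ is
known.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let a tame family satisfy \eqref{eq:DG}, and let $(r_t)$ be a known
bounded deterministic reference. There is a Borel feedback law with the
following property. For every $\theta\in\Theta$ and every deterministic $X_0$,
almost surely there is $A<\infty$ such that
\[
 \sum_{t=1}^T|y_t-r_t-w_t|^2=O\bigl((\log T)^A\bigr).
\]
In particular, $T^{-1}\sum_{t=1}^T|y_t-r_t|^2\to m\sigma^2$ almost surely.

\item Let $d\ge1$ and $b\ge\beta_d$. For every Borel feedback law and every
sufficiently large $y_0$, there is $\theta\in[-1,1]^d$ for which
\eqref{eq:extremal} satisfies \eqref{eq:escape} with positive probability.
\end{enumerate}
\end{theorem}

The exponent $A$ and the implied constant may depend on the sample path. The
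limit $m\sigma^2$ is the optimal cost of a controller that knows $\theta$.

\subsection{Extensions}

For continuous models, boundedness can be strengthened in two ways.

\begin{theorem}\label{thm:continuous}
Let a tame family satisfy \eqref{eq:DG}, with $f$ and $B$ continuous. Suppose
that $|w_t|\le W$ for a known $W>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every known bounded reference $(r_t)$, some feedback law gives
$\limsup_t|y_t-r_t|\le W$ for all $\theta$, $X_0$, and $(w_t)$.

\item If $\Theta$ is compact, there is a feedback law such that, for every
$Y\ge0$, the state is bounded uniformly over $t$, $\theta\in\Theta$,
$|X_0|\le Y$, and $(w_t)$.
\end{enumerate}
\end{theorem}

By Example~\ref{ex:power}, part~(ii) contains \cite[Theorem~3.1(i)]{Liu2026a}
and the sufficiency part of \cite[Theorem~3.4]{Liu2026a}. The last result shows
that the controller need not even know the form of the model.

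\begin{corollary}\label{cor:universal}
For each $m$ there is a single feedback law, using only $y_0,\ldots,y_t$ at
time $t$, with the following property. Let $y_{t+1}=f(X_t)+Bu_t+w_{t+1}$ have
any order, with $B$ invertible. Suppose that, for some $d\ge0$, the pair
$(f,B)$ is definable in $(\R,<,+,\cdot,\exp)$ using at most $d$ real constants,
and that $f$ has growth exponent below $\beta_d$. Then the state and input are
bounded for every initial condition and every bounded disturbance sequence.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}(i)}\label{sec:positive}

We cover $\Theta$ by countably many pieces. On each piece, a law with a fixed
number of steps returns the state to a prescribed ball, at every sufficiently
large scale. The essential point is that the pieces do not depend on the scale.
A supervisor then tries the pieces in turn.

\subsection{Generic points and finite differences}

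We work in the o-minimal structure $(\R,<,+,\cdot,\exp,\Theta,f,B)$ and use
three known facts. The first two are in \cite[Chapters~3, 4, 6, 7]{vdD1998}.
The third is the quasi-convex decomposition with parameters from \cite{KP2006};
see also \cite{KocelCynk2007}.

\begin{enumerate}[label=\textup{(F\arabic*)}]
\item Every definable set has a finite partition into cells. A cell of
dimension $d$ is mapped homeomorphically onto an open subset of $\R^d$ by a
coordinate projection. Definable bijections preserve dimension. For a definable
subset of $\R^k$, having empty interior, dimension less than $k$, and measure
zero are equivalent. A definable map on an open set is $C^1$ near every point
outside a definable set with empty interior.

\item In a definable family of nonempty sets, one can select a point of each
set by a definable map. Definable maps are Borel.

\item For every definable $\Gamma\subset\R^k\times\R^q$, there are
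$\kappa<\infty$ and a finite partition of $\Gamma$ into definable sets
$\Gamma^i$ with the following property. For every $\zeta\in\R^q$, any two
points $x,x'$ of the fiber $\Gamma^i_\zeta\subset\R^k$ are joined in that fiber
by an arc of length at most $\kappa|x-x'|$.
\end{enumerate}

Fix a countable set $\mathcal C\subset\R$. Call a set or map \emph{listed} if
it is defined by a formula whose real constants belong to $\mathcal C$. There
are countably many listed sets. Each partition in (F1) or (F3) involves
finitely many constants. After enlarging $\mathcal C$ countably many times, we
may therefore assume that listed sets have such partitions into listed sets. A
point of $\R^k$ is \emph{generic} if it lies in no listed set with empty
interior.

\begin{lemma}\label{lem:generic}
Let $v\in\R^k$ be generic.
\begin{enumerate}[label=\textup{(\roman*)}]
\item A listed set containing $v$ is a neighborhood of $v$. A listed map
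defined at $v$ is $C^1$ near $v$.
\item The point $(v,\omega)$ is generic for almost every $\omega\in\R^q$.
\item If a listed set $A\subset\R^k\times\R$ contains $(v,R)$ for arbitrarily
large $R$, then it contains $U\times[R_0,\infty)$ for some neighborhood $U$ of
$v$ and some $R_0$.
\item Let $g$ be a listed map on $V\times(1,\infty)$, where $V$ is open and
contains $v$. Then $g$ is $C^1$ near $(v,R)$ for all large $R$. If
$|g(v,R)|=O(R^a)$ for an integer $a$, then $\|D_vg(v,R)\|=O(R^{a+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $A$ is listed, then $A\setminus\operatorname{int}A$ is listed and has
empty interior. By (F1), the same is true of the set of points of its domain
near which a listed map is not $C^1$.

(ii) Let $Z\subset\R^k\times\R^q$ be listed with empty interior. The points
over which the fiber of $Z$ has interior form a listed set, which is null by
Fubini's theorem. It does not contain $v$, so the fiber $Z_v$ is null. There
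are only countably many such $Z$.

(iii) The fiber $A_v$ is a finite union of points and intervals, so it contains
$[R_0,\infty)$ for some integer $R_0$. Apply (i) to the listed set of all $v'$
with $[R_0,\infty)\subset A_{v'}$.

(iv) The points near which $g$ is not $C^1$ form a listed set with empty
interior, so (iii) gives the first assertion. Suppose that a partial derivative
of a component of $g$ exceeds $R^{a+1}$ at $(v,R)$ for arbitrarily large $R$.
By (iii), on a fixed ball about $v$ and for all large $R$, the map is $C^1$,
this inequality holds, and $|g|\le CR^a$ for an integer $C$. This contradicts
the mean value theorem. The same argument applies to $-g$.
\end{proof}

The next lemma replaces linearity in the parameters. In it, $D$ denotes
differentiation with respect to $v$ only.

\begin{lemma}\label{lem:linearization}
Let $(v^0,\omega^0)\in V\times\R^q$ be generic, where $V\subset\R^d$ is open.
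Let $g$ and $h$ be listed maps of $(v,\omega,R)\in V\times\R^q\times(1,\infty)$,
and let $a$ be an integer. Suppose that, at $(v^0,\omega^0,R)$ and for all
large $R$,
\begin{equation}\label{eq:infinitesimal}
 |Dg\,\xi|^2\le R^{2a}\bigl(|\xi|^2+|Dh\,\xi|^2\bigr)
 \qquad\text{for all }\xi\in\R^d.
\end{equation}
Then there are neighborhoods $U$ of $v^0$ and $\Omega$ of $\omega^0$ and
constants $\kappa,R_0$ such that
\[
 |g(v,\omega,R)-g(v',\omega,R)|
 \le\kappa R^a\bigl(|v-v'|+|h(v,\omega,R)-h(v',\omega,R)|\bigr)
\]
for all $v,v'\in U$, $\omega\in\Omega$, and $R\ge R_0$.
\end{lemma}

\begin{proof}
Let $A$ be the listed set of points near which $g$ and $h$ are $C^1$ and at
which \eqref{eq:infinitesimal} holds. Apply (F3), with $\zeta=(\omega,R)$, to
the graph
\[
 \Gamma=\bigl\{\bigl((v,h(v,\omega,R)),(\omega,R)\bigr):
 (v,\omega,R)\in A\bigr\}.
\]
The partition of $\Gamma$ induces a finite partition of $A$ into listed sets
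$A^i$. One of them contains $(v^0,\omega^0,R)$ for arbitrarily large $R$. By
Lemma~\ref{lem:generic}(iii), it contains a set
$U\times\Omega\times[R_0,\infty)$.

Fix $\omega\in\Omega$ and $R\ge R_0$ and suppress them from the notation. For
$v,v'\in U$, the points $(v,h(v))$ and $(v',h(v'))$ are joined in the fiber of
$\Gamma^i$ by an arc $(\gamma,h\circ\gamma)$ of length at most
$\kappa(|v-v'|+|h(v)-h(v')|)$. Parameterize it by arc length. The curve
$\gamma$ may leave $U$, but it stays in the fiber of $A$. Hence $g\circ\gamma$
is Lipschitz, and $|\gamma'|^2+|Dh\,\gamma'|^2=1$ almost everywhere. By
\eqref{eq:infinitesimal}, $|(g\circ\gamma)'|\le R^a$ almost everywhere.
Integration gives the result.
\end{proof}

\subsection{Recovery in finitely many steps}

\begin{proposition}\label{prop:recovery}
Let a tame family satisfy \eqref{eq:DG}, and fix an integer $K\ge4$. Then
$\Theta$ is a countable union of compact definable sets $P$, called pieces,
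each having the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is $C_P\ge1$ such that, for all $\theta,\theta'\in P$ and all $X$,
\[
 |f(\theta,X)|\le C_P(1+|X|)^{\overline b},\quad
 \|B(\theta)^{\pm1}\|\le C_P,\quad
 \|B(\theta)B(\theta')^{-1}-I\|\le\frac1{2\sqrt m}.
\]
\item There are integers $N\ge p$, $\Lambda\ge K$, and $R_0\ge2$, and a
feedback law for $N$ steps, Borel in a scale $R$ and the observed states, with
the following property. If $R\ge R_0$, $\theta\in P$, $|X_0|\le R^K$, and
$|w_1|,\ldots,|w_N|\le R$, then
\begin{equation}\label{eq:recovery}
 \max_{1\le t\le N}|y_t|\le R^\Lambda,\qquad|X_N|\le R^4.
\end{equation}
\end{enumerate}
\end{proposition}

We call one application of the law in (b) a \emph{run} at scale $R$.

\begin{proof}
\textbf{Step 1: A chart in which the parameter is generic.}
Fix $\theta^0\in\Theta$, and let $d$ be the least dimension of a listed set
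containing $\theta^0$. The set in \eqref{eq:DG} is listed, because $\beta_d$ is
algebraic or infinite. Its dimension is less than $d$, so
$b(\theta^0)<\beta_d$. Choose a rational $b$ with
\[
 \max\{1,b(\theta^0)\}<b<\beta_d.
\]
By (F1), $\theta^0=\psi(v^0)$ for a listed homeomorphism $\psi$ from an open
set $V\subset\R^d$ onto a cell in $\Theta$. The minimality of $d$ implies that
$v^0$ is generic. When $d=0$, the set $V$ is a point and all Jacobians below
are zero.

By Lemma~\ref{lem:generic}(i), $B\circ\psi$ is $C^1$ near $v^0$. By the same
lemma, for some integer $C$ the inequality
\begin{equation}\label{eq:local-growth}
 |f(\psi(v),X)|\le C(1+|X|)^{\min\{b,\overline b\}}\qquad\text{for all }X
\end{equation}
holds near $v^0$, since it is a listed condition satisfied by $v^0$. Thus (a)
holds for $P=\psi(U)$ whenever $U$ is a sufficiently small closed ball about
$v^0$. Using Lemma~\ref{lem:generic}(ii), choose
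$\omega_1^0,\omega_2^0,\ldots$ in the open unit ball of $\R^m$ so that
$(v^0,\omega_1^0,\ldots,\omega_t^0)$ is generic for every $t$.

\medskip
\noindent\textbf{Step 2: Choice of targets.}
The target for $y_t$ will be $R^{\ell_t}\omega_t^0$, with integer levels
$\ell_t\ge2$ that do not depend on $R$. We define them recursively. Put
\[
 M_t=\max\{K,\ell_1,\ldots,\ell_t\},\qquad
 \overline\ell_t=\lceil bM_{t-1}\rceil+1.
\]
For $t\le p$, take $\ell_t=\overline\ell_t$. For $t>p$ and an integer
$2\le\ell\le\overline\ell_t$, define the listed map
\[
 g_t^\ell(v,\omega,R)=B(\psi(v))^{-1}\Bigl[R^\ell\omega_t-
 f\bigl(\psi(v),(R^{\ell_{t-1}}\omega_{t-1},\ldots,
 R^{\ell_{t-p}}\omega_{t-p})\bigr)\Bigr],
\]
where $\omega=(\omega_1,\ldots,\omega_t)$. This is the input that takes the
undisturbed plant $\psi(v)$ from the indicated past states to
$R^\ell\omega_t$. Let $J_t^\ell$ be its Jacobian in $v$ at $(v^0,\omega^0,R)$.
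By Lemma~\ref{lem:generic}(iv), this matrix exists for large $R$ and
\begin{equation}\label{eq:jacobian}
 \|J_t^\ell\|=O(R^{\overline\ell_t+1})=O(R^{bM_{t-1}+3}).
\end{equation}
Once $\ell_s$ has been chosen, we omit the superscript $\ell_s$. Put
\[
 S_{t-1}=I+\sum_{p<s<t}J_s^\top J_s.
\]
Call $\ell\in\{2,\ldots,\overline\ell_t-1\}$ \emph{safe} at time $t$ if
\begin{equation}\label{eq:safe}
 \|J_t^\ell S_{t-1}^{-1/2}\|\le R^{\ell-2}\qquad\text{for all large }R.
\end{equation}
Let $\ell_t$ be the least safe level, or $\overline\ell_t$ if there is none.

We claim that a high level is always informative: if $t>p$ and $\ell_t\ge3$,
then
\begin{equation}\label{eq:informative}
 \|J_tS_{t-1}^{-1/2}\|>R^{\ell_t-4}\qquad\text{for all large }R.
\end{equation}
Otherwise the reverse inequality holds for arbitrarily large $R$. Viewed as a
condition on $(v,\omega,R)$, it is listed. By Lemma~\ref{lem:generic}(iii), it
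persists for all large $R$ when $\omega_t$ ranges over a fixed ball about
$\omega_t^0$. Now $D_vg_t$ is affine in $\omega_t$, and $S_{t-1}$ does not
depend on $\omega_t$. Hence $\|D_vg_t\,S_{t-1}^{-1/2}\|=O(R^{\ell_t-4})$
uniformly for $|\omega_t|\le1$. At $\omega_t=\omega_t^0/R$, the Jacobian equals
$J_t^{\ell_t-1}$. Thus $\ell_t-1$ is safe, contrary to the choice of $\ell_t$.

\medskip
\noindent\textbf{Step 3: The levels eventually stay at or below $4$.}
Let $\mathcal T$ be a finite set of times $t>p$ with $\ell_t\ge5$, and let $R$
be large. By \eqref{eq:informative}, for each $t\in\mathcal T$ there is a unit
vector $\xi_t\in\R^m$ such that $a_t=J_t^\top\xi_t\in\R^d$ satisfies
$a_t^\top S_{t-1}^{-1}a_t>R^{2(\ell_t-4)}$. Moreover,
\[
 I+\sum_{s\in\mathcal T,\,s<t}a_sa_s^\top\preceq S_{t-1}.
\]
Adding the matrices $a_ta_t^\top$ one at a time and using the matrix
determinant lemma gives the first inequality in
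\[
 \prod_{t\in\mathcal T}R^{2(\ell_t-4)}
 \le\det\Bigl(I+\sum_{t\in\mathcal T}a_ta_t^\top\Bigr)
 \le\sum_{\substack{\mathcal S\subset\mathcal T\\|\mathcal S|\le d}}
 \prod_{t\in\mathcal S}|a_t|^2.
\]
The second follows from the Cauchy--Binet formula and Hadamard's inequality.
Using \eqref{eq:jacobian} and letting $R\to\infty$, we obtain
\begin{equation}\label{eq:budget}
 \sum_{t\in\mathcal T}(\ell_t-4)
 \le\max_{\substack{\mathcal S\subset\mathcal T\\|\mathcal S|\le d}}
 \sum_{t\in\mathcal S}(bM_{t-1}+3).
\end{equation}

Suppose that $(M_t)$ is unbounded. Let $t_1<t_2<\cdots$ be the times $t>p$ at
which $M_t>M_{t-1}$, and put $\Sigma_k=\ell_{t_1}+\cdots+\ell_{t_k}$. Then
$\ell_{t_j}\ge4+j$, and $M_{t_j-1}=\ell_{t_{j-1}}$ for $j\ge2$. For $k>d+1$,
\eqref{eq:budget} with $\mathcal T=\{t_1,\ldots,t_k\}$ gives
\[
 \Sigma_k\le b(\Sigma_{k-1}-\Sigma_{k-1-d})+4k+3d.
\]
Divide by $\Sigma_{k-1}\ge(k-1)^2/2$. The number
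$z=\limsup_k\Sigma_k/\Sigma_{k-1}$ lies in $[1,b]$ and satisfies
$z\le b(1-z^{-d})$. This is impossible if $d=0$ or $z=1$. Otherwise it implies
$b\ge\beta_d$ by \eqref{eq:beta}, again a contradiction.

Therefore $\Lambda=\sup_tM_t$ is finite. By \eqref{eq:budget}, at most
$d(b\Lambda+3)$ times $t>p$ have $\ell_t\ge5$. Choose $N\ge2p$ such that
$\ell_t\le4$ for $N-p<t\le N$.

\medskip
\noindent\textbf{Step 4: Following the targets.}
For each $t\le N$ at which $\ell_t$ is safe, \eqref{eq:safe} is the hypothesis
of Lemma~\ref{lem:linearization} with $g=g_t$,
$h=(g_{p+1},\ldots,g_{t-1})$, and $a=\ell_t-2$. Hence there are a closed ball
$U$ about $v^0$ and $\delta>0$ such that, for all these $t$,
\begin{equation}\label{eq:finite-difference}
 \begin{aligned}
 &|g_t(v,\omega,R)-g_t(v',\omega,R)|\\
 &\qquad\le CR^{\ell_t-2}
 \Bigl(1+\sum_{p<s<t}|g_s(v,\omega,R)-g_s(v',\omega,R)|\Bigr)
 \end{aligned}
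\end{equation}
whenever $v,v'\in U$, $|\omega_s-\omega_s^0|\le\delta$ for $s\le t$, and $R$ is
large. Decrease $\delta$ so that $|\omega_s^0|+\delta\le1$ for $s\le N$. Then
shrink $U$ so that \eqref{eq:local-growth} holds on $U$, the set $P=\psi(U)$
satisfies (a), and $\|B(\theta)B(\theta')^{-1}-I\|\le\delta/2$ on $P$.

At time $t-1$, select $\widehat\theta=\psi(\widehat v)\in P$ satisfying
\begin{equation}\label{eq:consistent}
 |y_s-f(\widehat\theta,X_{s-1})-B(\widehat\theta)u_{s-1}|\le R,
 \qquad1\le s<t,
\end{equation}
or take $\widehat\theta=\theta^0$ if there is no such point. Apply
\[
 u_{t-1}=B(\widehat\theta)^{-1}
 \bigl[R^{\ell_t}\omega_t^0-f(\widehat\theta,X_{t-1})\bigr].
\]
By (F2), this law can be made Borel.

Assume the hypotheses of (b), with $\theta=\psi(v)$. The true parameter
satisfies \eqref{eq:consistent}, so the selected one does too. We prove by
induction that, for large $R$,
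\begin{equation}\label{eq:landing}
 |y_t-R^{\ell_t}\omega_t^0|\le\delta R^{\ell_t},\qquad1\le t\le N.
\end{equation}
The implied constants below do not depend on $R$, $\theta$, $X_0$, or the
disturbances. The induction hypothesis gives $|X_{t-1}|\le R^{M_{t-1}}$.

If $\ell_t=\overline\ell_t$, then \eqref{eq:system} and
\eqref{eq:local-growth} give
\[
 |y_t-R^{\ell_t}\omega_t^0|
 \le\tfrac\delta2R^{\ell_t}+O(R^{bM_{t-1}})+R
 =\tfrac\delta2R^{\ell_t}+O(R^{\ell_t-1}).
\]
If $\ell_t$ is safe, put $\omega_s=R^{-\ell_s}y_s$ for $s<t$ and
$\omega_t=\omega_t^0$. By the induction hypothesis,
\eqref{eq:finite-difference} applies at this $\omega$. For $p<s<t$,
\eqref{eq:consistent} shows that $g_s(v,\omega,R)$ and
$g_s(\widehat v,\omega,R)$ both equal $u_{s-1}+O(R)$. Since
$u_{t-1}=g_t(\widehat v,\omega,R)$ and $\ell_t\ge2$,
\[
 y_t-R^{\ell_t}\omega_t^0
 =B(\theta)\bigl[g_t(\widehat v,\omega,R)-g_t(v,\omega,R)\bigr]+w_t
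 =O(R^{\ell_t-1}).
\]
In both cases \eqref{eq:landing} follows once $R$ exceeds a fixed $R_0$. It
gives $|y_t|\le R^{\ell_t}$, and hence \eqref{eq:recovery}.

Finally, there are countably many listed charts $\psi$. For each chart, the
points $v^0$ arising in Step~1 are covered by the interiors of countably many
of their balls $U$. The corresponding sets $\psi(U)$ cover $\Theta$.
\end{proof}

\subsection{The feedback law}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Apply Proposition~\ref{prop:recovery} with $K=4$. Arrange the pieces in a
sequence $P_1,P_2,\ldots$ in which each occurs infinitely often. The controller
works in stages. If stage $i$ begins at time $t$, it fixes
$R=\max\{R_0,i,|X_t|\}$, with $R_0$ belonging to $P_i$, and performs successive
runs for $P_i$ at this scale. After each run it checks \eqref{eq:recovery}. If
the check fails, stage $i+1$ begins.

A stage with $\theta\in P_i$ and $i\ge\sup_t|w_t|$ never ends. Hence there is a
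last stage. All its checks succeed, so the state is bounded. The input is then
bounded by \eqref{eq:system}, because $b(\theta)<\infty$ and $B(\theta)$ is
invertible.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(ii)}\label{sec:negative}

As in \cite[Section~5]{Liu2026a}, we perturb the parameter in directions that
recent observations cannot detect and pass to a limit. The equality case
$b=\beta_d$ requires a finer growth estimate.

Write the drift in \eqref{eq:extremal} as $\theta^\top\phi(y_t)$. Put
$z=(d+1)^{1/d}$, so that $\beta_d=z(1+1/d)$. Let $L_t=\log|y_t|$ for $t\ge0$
and $L_t=0$ for $t<0$. Say that a trajectory \emph{escapes up to time $t$} if
$L_0\ge1$ and $L_{j+1}\ge zL_j$ for $0\le j<t$.

\begin{lemma}\label{lem:direction}
If a trajectory escapes up to time $t$, there is $\xi_t\in\R^d$ with
$|\xi_t|\le1$ such that
\[
 |\xi_t^\top\phi(y_j)|\le1\quad(0\le j<t),\qquad
 |\xi_t^\top\phi(y_t)|\ge\Bigl(\frac{z-1}{2L_t}\Bigr)^de^{b(L_t-L_{t-d})}.
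\]
\end{lemma}

\begin{proof}
Let $\xi_t$ be the coefficient vector of the polynomial
\[
 Q(x)=2^{-d}e^{-bL_{t-d}}\prod_{\max\{0,t-d+1\}\le j<t}(x-1/L_j),
\]
whose degree is less than $d$. Then $\xi_t^\top\phi(y_j)=e^{bL_j}Q(1/L_j)$.
This vanishes for the indices in the product. The absolute values of the
coefficients sum to at most $e^{-bL_{t-d}}$, which bounds $|\xi_t|$ and handles
$0\le j\le t-d$. At $x=1/L_t$, each factor has modulus at least $(z-1)/L_t$,
and $(z-1)/L_t\le1$.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $b\ge\beta_d$ and $C>0$. Suppose that, whenever a trajectory escapes up to
time $t$, it satisfies
\begin{equation}\label{eq:lower-recursion}
 L_{t+1}\ge b(L_t-L_{t-d})-C(1+t+\log L_t).
\end{equation}
If $L_0$ exceeds a constant depending only on $C$ and $d$, then
$L_{t+1}\ge zL_t$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Put $\epsilon_t=1/((d+1)(t+1))$. We show by induction that
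$L_{t+1}\ge z(1+\epsilon_t)L_t$. The induction hypothesis gives
$L_t\ge z^tL_0$. For large $L_0$, uniformly in $t$, it follows that
$C(1+t+\log L_t)/L_t\le\epsilon_t^2$. It therefore suffices to prove
\[
 \beta_d(1-L_{t-d}/L_t)\ge z(1+\epsilon_t+\epsilon_t^2).
\]
For $t<d$, the left side is $z(1+1/d)$, and
$1/d\ge\epsilon_0+\epsilon_0^2$. For $t\ge d$, we have
$L_t/L_{t-d}\ge z^d(1+\epsilon_{t-1})^d\ge(d+1)(1+d\epsilon_{t-1})$. The left
side is then at least
\[
 z\Bigl(1+\frac{\epsilon_{t-1}}{1+d\epsilon_{t-1}}\Bigr)
 =z\Bigl(1+\frac{\epsilon_t}{1-\epsilon_t}\Bigr)
 \ge z(1+\epsilon_t+\epsilon_t^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We may assume $W\le1$. Fix a feedback law and set $\theta^{(-1)}=0$. At time
$t$, take $\xi_t$ from Lemma~\ref{lem:direction} if the trajectory escapes up
to time $t$, and take $\xi_t=0$ otherwise. Once $u_t$ is known, put
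\[
 \theta^{(t)}=\theta^{(t-1)}\pm W2^{-t-1}\xi_t,\qquad
 y_{t+1}=\phi(y_t)^\top\theta^{(t)}+u_t,
\]
with the sign that maximizes $|y_{t+1}|$. Then
$|y_{t+1}|\ge W2^{-t-1}|\xi_t^\top\phi(y_t)|$. By Lemma~\ref{lem:direction},
the hypothesis of Lemma~\ref{lem:growth} holds with $C=C(d,W)$. This proves
\eqref{eq:escape} for large $y_0$.

The sequence $\theta^{(t)}$ converges to some $\theta\in[-1,1]^d$. The
constructed path is a trajectory of the fixed plant $\theta$ with
$w_{t+1}=\phi(y_t)^\top(\theta^{(t)}-\theta)$, and
\[
 |w_{t+1}|\le\sum_{k>t}W2^{-k-1}|\xi_k^\top\phi(y_t)|\le W.\qedhere
\]
\end{proof}

\begin{proof}[Verification of Remark~\ref{rem:tame}]
Fix $W>0$ and a feedback law. Take $y_0$ large and $I_0=[0,1]$. Suppose that
all parameters in a closed interval $I_t$ of length at least $4\pi e^{-y_t^2}$
are consistent with the past. The middle half of $I_t$ contains points where
$\sin(\theta e^{y_t^2})$ equals $1$ and $-1$. At one of them, the undisturbed
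next state satisfies $|y_{t+1}|\ge3|y_t|$. All parameters within
$We^{-y_t^2}/(3|y_t|)$ of this point are consistent with the new state. For
large $|y_t|$, they form an interval $I_{t+1}\subset I_t$ of length at least
$4\pi e^{-y_{t+1}^2}$. A point of $\bigcap_tI_t$ generates the whole unbounded
trajectory with $|w_t|\le W$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For tame plants of the form \eqref{eq:system}, the growth that feedback can
always overcome is determined by the dimension of the uncertainty. The state
dimension, the order, and the way the parameters enter do not affect this
guarantee. The constants $4$ and $3\sqrt3/2$ are its values in dimensions one
and two, and the stabilizability of the endpoint and of finite exponent sets in
\cite{Liu2026a} reflects a drop in dimension. The controllers given here are
existence constructions and may have very large transients. We have not given
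an efficient implementation, nor a criterion that is necessary for each
individual family.

\appendix

\section{Proof of Theorem~\ref{thm:gaussian}}

\subsection{Tracking}

A supervisor keeps the state polylogarithmically bounded whatever inputs are
proposed to it. The proposals come from exponential weights, analyzed by the
standard tempered-likelihood argument; see \cite{Zhang2006}. After rescaling
the state, we may assume $\sigma=1$. Apply Proposition~\ref{prop:recovery} with
$K=4\overline b+3$.

\medskip
\noindent\textbf{Step 1: The supervisor.}
Let any causal Borel rule propose inputs $\overline u_t$. As before, list each
piece infinitely often. Stage $i$ uses the piece $P_i$, its constants
$N,\Lambda,R_0$, and the scale $R_t=\gamma\log(t+3)$. Here $\gamma$ is fixed at
the initial time $t_0$ of the stage. It is the least integer
$\gamma\ge\max\{R_0,i(N+1),|X_{t_0}|\}$ such that
\[
 C_{P_i}(1+R^4)^{\overline b}+C_{P_i}R^{K-1}+R\le R^K
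 \qquad\text{for all }R\ge\gamma.
\]
When no run is in progress, the controller acts as follows.
\begin{itemize}
\item If $|X_t|\le R_t^4$, it makes a \emph{regular step}. It applies
$\overline u_t$ if $|\overline u_t|\le R_t^{K-1}$, and zero otherwise.
\item If $R_t^4<|X_t|\le R_t^K$, it performs a run at scale $R_t$. The stage
ends if this run violates \eqref{eq:recovery}.
\item If $|X_t|>R_t^K$, the stage ends.
\end{itemize}
Almost surely, $\sup_t|w_t|/\log(t+3)$ is finite. If $i$ exceeds this supremum,
then $|w_{t+1}|,\ldots,|w_{t+N}|\le R_t$ throughout stage $i$. If also
$\theta\in P_i$, the stage never ends. Hence there is almost surely a last
stage, and in it $|y_t|\le R_t^\Lambda$. By \eqref{eq:system},
\begin{equation}\label{eq:polylog}
 |y_t|+|u_t|\le(\log t)^{O(1)}\qquad\text{almost surely}.
\end{equation}

\medskip
\noindent\textbf{Step 2: The proposed inputs.}
Label the distinct pieces $Q_j$ by distinct positive integers $j$, chosen so
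that $C_{Q_j}^2\le j$. A definable family of sets has finite
Vapnik--Chervonenkis dimension \cite[Chapter~5]{vdD1998}. This applies to the
subgraphs of each component of $f(\vartheta,\cdot)$. A class of measurable
functions bounded by $1$ whose subgraphs have finite VC dimension has
$L^1(\nu)$ covering numbers at most $C\epsilon^{-c}$, for $0<\epsilon<1$ and
every probability measure $\nu$, where $C,c$ depend only on that dimension
\cite[Theorem~2.6.7]{vdVW1996}.

Take $\nu$ uniform on $\{|X|\le T\}$ and normalize using
Proposition~\ref{prop:recovery}(a). We obtain a constant $c_j$ and, for each
integer $T\ge2$, a set $Q_{j,T}\subset Q_j$ of at most $T^{c_j}$ points with
the following property. For every $\theta\in Q_j$, some $\theta_T\in Q_{j,T}$
satisfies
\begin{equation}\label{eq:net}
 \|B(\theta_T)-B(\theta)\|
 +\int_{|X|\le T}|f(\theta_T,X)-f(\theta,X)|\,dX\le T^{-5}.
\end{equation}
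Choose a probability measure $\pi_j$ on $\bigcup_TQ_{j,T}$ that gives each
point of $Q_{j,T}$ mass at least $T^{-c_j-2}$. Define
\begin{gather*}
 \lambda_t(\vartheta)=\exp\Bigl(-\frac14\sum_{p\le s<t}
 |y_{s+1}-f(\vartheta,X_s)-B(\vartheta)u_s|^2\Bigr),\\
 Z_{j,t}=\sum_\vartheta\pi_j(\vartheta)\lambda_t(\vartheta),\qquad
 \pi_{j,t}=\pi_j\lambda_t/Z_{j,t}.
\end{gather*}
Let $j_t$ be the least maximizer of $e^{-j}Z_{j,t}$, which exists because
$0<Z_{j,t}\le1$. Write $\operatorname{med}$ for the coordinatewise lower median
under $\pi_{j_t,t}$. We define $\overline u_t$ by
\begin{equation}\label{eq:median}
 \operatorname{med}\bigl[f(\vartheta,X_t)+B(\vartheta)\overline u_t\bigr]
 =r_{t+1}.
\end{equation}
To solve this equation, fix a matrix $B_j\in B(Q_j)$ for each $j$ and write
$\overline u_t=B_{j_t}^{-1}x$. Then \eqref{eq:median} becomes
\[
 x=r_{t+1}-\operatorname{med}\bigl[f(\vartheta,X_t)
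 +(B(\vartheta)B_{j_t}^{-1}-I)x\bigr].
\]
By Proposition~\ref{prop:recovery}(a), the right side is a contraction with
constant $1/2$ in the maximum norm. The solution is therefore unique and Borel,
and
\begin{equation}\label{eq:proposal}
 |\overline u_t|=O\bigl(j_t(1+|X_t|)^{\overline b}\bigr).
\end{equation}

\medskip
\noindent\textbf{Step 3: Prediction error.}
Fix the true parameter $\theta$. For $t\ge p$, put
\begin{gather*}
 \Delta_t(\vartheta)=f(\vartheta,X_t)-f(\theta,X_t)
 +(B(\vartheta)-B(\theta))u_t,\\
 \eta_{j,t}=\sum_\vartheta\pi_{j,t}(\vartheta)
 \bigl(1-e^{-|\Delta_t(\vartheta)|^2/8}\bigr),\qquad
 \widetilde Z_{j,t}=Z_{j,t}/\lambda_t(\theta).
\end{gather*}
For a standard Gaussian vector $w$ and a fixed vector $\Delta$,
\[
 \mathbb E\exp\bigl(\tfrac14|w|^2-\tfrac14|w-\Delta|^2\bigr)=e^{-|\Delta|^2/8}.
\]
The conditional mean of $\widetilde Z_{j,t+1}$ given the past is thus
$\widetilde Z_{j,t}(1-\eta_{j,t})\le\widetilde Z_{j,t}e^{-\eta_{j,t}}$. Hence
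$\sum_jj^{-2}\widetilde Z_{j,t}\exp(\sum_{p\le s<t}\eta_{j,s})$ is a
nonnegative supermartingale. Almost surely there is $H<\infty$ such that
\begin{equation}\label{eq:supermartingale}
 \widetilde Z_{j,t}\exp\Bigl(\sum_{p\le s<t}\eta_{j,s}\Bigr)\le Hj^2
 \qquad\text{for all }j\text{ and }t\ge p.
\end{equation}

For a lower bound, choose $k$ with $\theta\in Q_k$ and take
$\theta_T\in Q_{k,T}$ as in \eqref{eq:net}. Each new state has conditional
density at most $1$. Thus $X_s$ has density at most $1$ for $s\ge p$, and
\[
 \mathbb E\sum_{p\le s<T}|f(\theta_T,X_s)-f(\theta,X_s)|
 \mathbf 1_{\{|X_s|\le T\}}\le T^{-4}.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely this sum is
at most $T^{-2}$ for large $T$. By \eqref{eq:polylog}, for large $T$ we also
have $|X_s|,|u_s|,|w_{s+1}|\le T$ for all $s<T$. It follows that
$\sum_{p\le s<T}|\Delta_s(\theta_T)|\le2T^{-2}$ and that
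$\lambda_T(\theta_T)/\lambda_T(\theta)\to1$. Consequently, for large $T$,
\[
 e^{-j_T}\widetilde Z_{j_T,T}\ge e^{-k}\widetilde Z_{k,T}
 \ge\tfrac12e^{-k}T^{-c_k-2}.
\]
Together with \eqref{eq:supermartingale}, this gives
\[
 j_T-2\log j_T+\sum_{p\le s<T}\eta_{j_T,s}=O(\log T).
\]
In particular, $j_T=O(\log T)$, and only $O(\log T)$ labels are selected before
time $T$. Apply the last display to each label at the last time before $T$ at
which it is selected. Since $0\le\eta_{j,t}\le1$, we obtain
\begin{equation}\label{eq:eta-sum}
 \sum_{p\le t<T}\eta_{j_t,t}=O\bigl((\log T)^2\bigr).
\end{equation}

\medskip
\noindent\textbf{Step 4: Tracking error.}
Put $\varepsilon_t=y_{t+1}-r_{t+1}-w_{t+1}$. At a regular step,
\eqref{eq:proposal} gives $|\overline u_t|=O(R_t^{4\overline b+1})$, whereas
$K-1=4\overline b+2$. Hence every sufficiently late regular step applies
$\overline u_t$. At such a step, \eqref{eq:median} says that
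$\operatorname{med}\Delta_t=-\varepsilon_t$. Therefore
$|\Delta_t(\vartheta)|\ge|\varepsilon_t|/\sqrt m$ with
$\pi_{j_t,t}$-probability at least $1/2$, and
\[
 \eta_{j_t,t}\ge c\min\{1,|\varepsilon_t|^2\}
\]
for a constant $c=c(m)>0$.

By \eqref{eq:eta-sum}, the regular steps with $|\varepsilon_t|\le1$ contribute
$O((\log T)^2)$ to $\sum_{t<T}|\varepsilon_t|^2$. There are $O((\log T)^2)$
other regular steps. Each late run immediately follows a regular step with
$|y_{t+1}|>R_t^4$, and hence with $|\varepsilon_t|>1$. Thus $O((\log T)^2)$
steps belong to runs. By \eqref{eq:polylog}, each of these exceptional steps
contributes at most $(\log T)^{O(1)}$. This proves the regret bound. The limit
$m\sigma^2$ follows from the triangle inequality and the strong law of large
numbers.\qed

\subsection{Impossibility}

We use the Bayesian argument of \cite{Guo1997,XieGuo1999} and the notation of
Section~\ref{sec:negative}. Let $\theta\sim N(0,\tau^2I)$ be independent of the
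noise, with $\tau>0$ so small that $\mathbb P(\theta\in[-1,1]^d)>1/2$. Given
$y_0,\ldots,y_t$, the parameter is Gaussian with inverse covariance
\[
 G_t=\tau^{-2}I+\sigma^{-2}\sum_{j<t}\phi(y_j)\phi(y_j)^\top.
\]
Hence $y_{t+1}$ is conditionally Gaussian with variance
$s_t^2=\sigma^2+\phi(y_t)^\top G_t^{-1}\phi(y_t)$. It follows that
$\mathbb P(|y_{t+1}|\le2^{-t-2}s_t)\le2^{-t-2}$. With positive probability,
therefore, $\theta\in[-1,1]^d$ and $|y_{t+1}|>2^{-t-2}s_t$ for all $t$.

If the trajectory escapes up to time $t$, the Cauchy--Schwarz inequality and
Lemma~\ref{lem:direction} give
\[
 s_t^2\ge\frac{(\xi_t^\top\phi(y_t))^2}{\xi_t^\top G_t\xi_t}
 \ge\frac{(\xi_t^\top\phi(y_t))^2}{\tau^{-2}+t\sigma^{-2}}.
\]
On the event just described, the hypothesis of Lemma~\ref{lem:growth} thus
holds with $C=C(d,\tau,\sigma)$, and \eqref{eq:escape} follows for large $y_0$.
By Fubini's theorem, \eqref{eq:escape} has positive probability for some fixed
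$\theta\in[-1,1]^d$.\qed

\section{Proofs of the extensions}

\subsection{Proof of Theorem~\ref{thm:continuous}(i)}

Apply Proposition~\ref{prop:recovery} with $K=4\overline b+3$ and list the
pieces as $P_1,P_2,\ldots$. In stage $i$, let $F_t$ be the compact set of
$\vartheta\in P_i$ such that
\[
 |y_{s+1}-f(\vartheta,X_s)-B(\vartheta)u_s|\le W
\]
for all transitions observed in that stage. The stage ends when $F_t$ becomes
empty. A \emph{regular step} applies
\[
 u_t=B(\widehat\theta_t)^{-1}\bigl[r_{t+1}-f(\widehat\theta_t,X_t)\bigr],
 \qquad\widehat\theta_t\in F_t.
\]
At the initial time $t_0$ of the stage, fix
$R\ge\max\{R_0,|X_{t_0}|,W+1+\sup_t|r_t|\}$. By
Proposition~\ref{prop:recovery}(a), we can take $R$ so large that a regular
step from $|X_t|\le R^4$ gives $|X_{t+1}|\le R^K$ for every plant in $P_i$.
When no run is in progress, make a regular step if $|X_t|\le R^4$, and
otherwise begin a run at scale $R$.

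A stage with $\theta\in P_i$ never ends, so there is a last stage. In it the
sets $F_t$ decrease to a nonempty compact set $F_\infty$. The observed path is
a trajectory of each plant in $F_\infty$ with disturbances bounded by $W$.
Hence the states and inputs are bounded, and every run is followed by a regular
step.

Along the regular steps, $\operatorname{dist}(\widehat\theta_t,F_\infty)\to0$.
Uniform continuity on compact sets gives
\[
 |y_{t+1}-r_{t+1}|
 =|y_{t+1}-f(\widehat\theta_t,X_t)-B(\widehat\theta_t)u_t|\le W+o(1).
\]
A late regular step therefore preserves $|X_t|\le R^4$. Thus all late steps are
regular, and the result follows.\qed

\subsection{Proof of Theorem~\ref{thm:continuous}(ii)}

Call $E\subset\Theta$ \emph{$Y$-good} if some feedback law bounds the states
and inputs uniformly over $\theta\in E$, $|X_0|\le Y$, and $|w_t|\le W$. Call
it \emph{good} if it is $Y$-good for every $Y$. We need two observations.

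First, the union of a $Y$-good set and a good set is $Y$-good. Use the law for
the first set until the state or the proposed input exceeds its bound. By
continuity and compactness, $|X_t|$ is then bounded by a constant $Y'$. Switch
to a law witnessing that the second set is $Y'$-good. In particular, finite
unions of good sets are good.

Second, take the pieces of Proposition~\ref{prop:recovery} with $K=4$. For
every $Y$, each piece $P$ has a $Y$-good open neighborhood $G$ in $\Theta$.
Indeed, repeat runs at scale $R=\max\{R_0,Y,W+1\}$. For plants in $P$ and
disturbances bounded by $R$, the pairs $(X_t,u_t)$ stay in a fixed compact set.
Let $G$ consist of those $\theta$ for which some $\theta'\in P$ satisfies
\[
 |f(\theta,X)-f(\theta',X)+(B(\theta)-B(\theta'))u|<1
\]
on that compact set. Then $G$ is open and contains $P$. By induction on $t$, a
trajectory of $\theta\in G$ is a trajectory of $\theta'$ with disturbances
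bounded by $W+1$. Hence $G$ is $Y$-good.

Let $F$ be the closed set of points of $\Theta$ that have no good neighborhood,
and suppose that $F\ne\varnothing$. By the Baire category theorem, there are a
piece $P$ and a point of $F$ with a compact neighborhood $V$ in $\Theta$ such
that $V\cap F\subset P$. Given $Y$, take $G$ as above. The compact set
$V\setminus G$ misses $F$, so it is covered by finitely many good sets. By the
first observation, $V$ is $Y$-good. As $Y$ was arbitrary, $V$ is good, a
contradiction.

Thus $F=\varnothing$, and $\Theta$ is good by compactness. Using the law for
$Y=\lceil|X_0|\rceil$ gives a single feedback law with the stated bounds.\qed

\subsection{Proof of Corollary~\ref{cor:universal}}

There are countably many choices of $p$, $d$, and a pair of formulas in $d$
parameter variables. For each choice, let $\Theta\subset\R^d$ consist of the
parameters for which the formulas define a map $f$ with growth exponent below
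$\beta_d$ and an invertible matrix $B$. Whenever $\Theta$ is nonempty, this is
a tame family by \cite{Wilkie1996}, and it satisfies \eqref{eq:DG}.

Take the pieces of all these families, with $K=4$, and list each infinitely
often. Use the supervisor from the proof of Theorem~\ref{thm:main}(i), but
precede each stage by $p$ zero inputs, where $p$ is the order belonging to its
piece. The required past states have then been observed. A stage whose piece
contains the true plant, and whose index exceeds $\sup_t|w_t|$, never ends. In
the last stage all checks succeed, so the state is bounded. The equation of the
true plant then bounds the input.\qed

\end{document}
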